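\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{oracle}{Oracle}

\title{Complexity of Integer Hulls, Counting and Sampling\\ in Reverse Convex Sets via Index Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the integer points of a polytope in $\R^n$ that lie outside $m$ arbitrary convex sets. The sets are hidden: an oracle only names one set containing a queried integer point, or says that there is none. For fixed $n$ we show that polynomial time suffices to decide feasibility, to list all vertices of the integer hull, to sample a feasible point exactly uniformly, and to count the feasible points deterministically within any prescribed relative error. The first three tasks take time of degree $O(n^2)$ in the input size. For feasibility and the hull this order is optimal. The hull can have $\Omega_n(m^{\lfloor n^2/4\rfloor})$ vertices, and deciding feasibility can require that many queries even with separation oracles.
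\end{abstract}

\section{Introduction}

This paper concerns integer programs in which convex regions are forbidden. Given a rational polytope $P\subseteq\R^n$ and convex sets $C_1,\dots,C_m\subseteq\R^n$, the feasible set is
\begin{equation}\label{eq:S}
S=\bigl(P\setminus(C_1\cup\dots\cup C_m)\bigr)\cap\Z^n .
\end{equation}
The standard example is a system of \emph{reverse convex} constraints $f_i(x)\ge0$, where $f_i$ is convex and $C_i=\{x:f_i(x)<0\}$.

Hildebrand and G\"o\ss{} \cite[Section 6]{HG} proved that, in fixed dimension, one can find a point of $S$ or decide that there is none in polynomial time, under three hypotheses. The removed sets are interiors of full-dimensional closed convex sets. Each has a separation oracle. Finally, the input includes a \emph{Boundary Hyperplane Cover}, that is, a list of hyperplanes covering every point at which two of the boundaries meet. Already two ellipsoids may fail to have such a cover.

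We ask how little information about the sets $C_i$ is enough, how much of $S$ can be recovered from it, and at what cost. We assume nothing about the $C_i$ except convexity, and our algorithms never see a separating hyperplane. When they propose an infeasible integer point, they are told only the index of one set that contains it.

Our main tool is a \emph{dense box cover}. This is a list of boxes, each with its own lattice coordinates, that covers a given set of integer points in such a way that the set fills a constant fraction of every box. We show that a polytope minus $m$ known polytopes has such a cover, of a size that does not depend on how many vertices the removed polytopes have. Querying a coarse grid in each box then improves inner approximations of the hidden sets at a guaranteed rate.

\subsection{Literature: Integer hulls and reverse convex sets}

In fixed dimension, the integer points of a polytope can be searched \cite{Lenstra} and counted \cite{Barvinok} in polynomial time. Their convex hull has at most $2p^n(6n^2\phi)^{n-1}$ vertices if the polytope has $p$ inequalities of size at most $\phi$ \cite{CHKM}, and these vertices can be listed efficiently \cite{Hartmann}. The vertex bound uses an idea of Hayes and Larman \cite{HL}: if two points have comparable slacks, then the reflection of one in the other is feasible. Our Lemma~\ref{lem:reflect} is this idea applied to convex functions. Ari and Hildebrand \cite{AH} use related dyadic cells and reflections to solve integer quadratic programs in fixed dimension.

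For $m=1$, feasibility of \eqref{eq:S} is decided by testing the vertices of the integer hull of $P$ for membership in $C_1$ \cite{DHWZ}. This test fails for $m=2$ \cite[Example 10]{HG}. The assumption that $P$ is a polytope matters. A convex quadratic domain makes the problem NP-hard in the plane, and an unbounded domain can force solutions of exponential length \cite[Examples 22 and 23]{HG}. The dimension has to be fixed as well, since concave integer quadratic minimization is W[1]-hard in the number of variables \cite{Herrmann}.

Over the reals, the complement of $m$ convex bodies has $O_n(m^n)$ connected components by a theorem of Kovalev; see \cite{BCZ} for a proof and \cite{KP} for further structure of such complements.

\subsection{Literature: Hidden constraints}

Our oracle is the integer version of the worst-case oracle of Bei, Chen and Zhang \cite{BCZ}. They solve linear programs in real variables in polynomial time in fixed dimension when only the index of a violated inequality is revealed, and they prove a lower bound of order $m^{\lfloor n/2\rfloor}$ on the number of queries. The idea of maintaining the convex hull of the points that received each index comes from this line of work; see also Goldberg and Marmolejo-Coss\'io \cite{GM}. Those algorithms query fractional points, and the hidden sets are polyhedral. Here only integer points are queried, and the hidden sets need not have any short description.

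\subsection{Contributions}

Let $M$ be the number of removed sets plus the number of inequalities of $P$, and let $L$ bound the bit length of the numbers involved. Up to factors depending only on $n$, Theorem~\ref{thm:main} gives the following from index queries alone.
\begin{enumerate}[(i)]
\item Feasibility is decided, and all vertices of $\conv(S)$ are listed, in deterministic time $(ML)^{O(n^2)}$. There are at most $(ML)^{n^2+n}$ vertices.
\item An exactly uniform point of $S$ is generated in expected time $(ML)^{O(n^2)}$.
\item The number $|S|$ has a deterministic fully polynomial approximation scheme.
\end{enumerate}
Part (i) contains the main theorem of \cite{HG}. The change of oracle is substantial, because linear optimization over the integer points of a single $C_i$, a basic step in \cite{HG}, needs exponentially many index queries (Example~\ref{ex:sep}).

We also show that the quadratic exponent is inherent (Theorem~\ref{thm:lower}). With $L=O_n(\log m)$, the hull can have $\Omega_n(m^{\lfloor n^2/4\rfloor})$ vertices. Deciding feasibility needs as many queries, even for randomized algorithms with the separation oracles of \cite{HG}. So the optimal exponent is $\Theta(n^2)$. In contrast, the exponent is linear in $n$ for integer hulls of polytopes, for the number of real components, and for the $O((m^2d)^n)$ pieces that \cite{HG} obtains from a cover by $d$ hyperplanes. When a small such cover is available, that decomposition may therefore still be the faster route to a single feasible point.

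\subsection{Outline}

Section~\ref{sec:prelim} fixes the model and collects tools. Section~\ref{sec:hard} contains the lower bounds. Section~\ref{sec:known} constructs dense box covers when the removed sets are known polytopes, and Section~\ref{sec:hidden} uses them to approximate hidden sets. The main theorem is stated and proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[r]=\{1,\dots,r\}$ and $P=\{x:Ax\le b\}$ with $A\in\Z^{p\times n}$ and $b\in\Z^p$, and we put $M=m+p$. The integer $L\ge2$ is such that all entries of $A$ and $b$ have absolute value at most $2^L$ and
\[
P\subseteq\Omega:=[-2^L,2^L]^n .
\]
Every rational polytope has such a description with $L$ polynomial in its encoding size. The sets $C_i$ need not be open, closed, bounded or full-dimensional.

The \emph{size} of a rational object is its binary encoding length. Constants in $O_n(\cdot)$ and $\Omega_n(\cdot)$ depend only on $n$. An $O(\cdot)$ in an exponent, without subscript, hides an absolute constant. Running times count bit operations and oracle calls. For a nonempty compact set $G$ we write $\width_u(G)=\max_{y\in G}u^\top y-\min_{y\in G}u^\top y$.

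We often use the following fact \cite[Theorem 10.2]{Schrijver}. In dimension at most $n$, a polytope has vertices of size $O_n(L)$ if and only if it can be described by inequalities of size $O_n(L)$ each, regardless of their number. In particular, let $Q$ be the convex hull of a nonempty subset of $\Omega\cap\Z^n$. An integer point outside $Q$ violates an integral valid inequality of size $O_n(L)$ by at least one, so
\begin{equation}\label{eq:gap}
\dist_\infty(v,Q)\ge2^{-O_n(L)}\qquad\text{for all }v\in\Z^n\setminus Q .
\end{equation}

\subsection{Oracles}

\begin{oracle}[Index Oracle]\label{or:index}
Given $x\in P\cap\Z^n$, the oracle either reports that $x\in S$ or returns an index $i$ with $x\in C_i$. If several indices qualify, an adversary chooses one.
\end{oracle}

Our algorithms use only Oracle~\ref{or:index}. Our main lower bound also holds for the oracle of \cite{HG}.

\begin{oracle}[Interior Separation Oracle]\label{or:sep}
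Here each $C_i$ is the interior of a full-dimensional closed convex set. Given $i$ and $x\in\Z^n$, the oracle either reports that $x\in C_i$ or returns a hyperplane separating $x$ from $C_i$.
\end{oracle}

A call to Oracle~\ref{or:index} can be simulated by $m$ membership tests, and hence by $m$ calls to Oracle~\ref{or:sep}.

\subsection{Lattice Boxes}

\begin{definition}[Charts and Lattice Boxes]
A \emph{chart} of dimension $k\in\{0,\dots,n\}$ is an injective affine map $\varphi\colon\R^k\to\R^n$ with $\varphi(\Z^k)=\varphi(\R^k)\cap\Z^n$. A \emph{lattice box} is a set $B=\varphi(J_1\times\dots\times J_k)$, where $\varphi$ is a chart and each $J_j$ is a nonempty finite set of consecutive integers. For $k=0$ it is a single point.
\end{definition}

A box is stored as its chart and the endpoints of the $J_j$. Note that $B=\conv(B)\cap\Z^n$.

Let $q$ be a positive integer. Cut each $J_j$ into at most $q$ consecutive blocks of length $\lceil|J_j|/q\rceil$, the last one possibly shorter. Moving every coordinate to the first element of its block defines a map $\rho\colon B\to B$. Its image, the \emph{$q$-grid} of $B$, has at most $q^n$ points. For $X\subseteq\Z^n$ let
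\[
\est_q(X,B)=|\{x\in B:\rho(x)\in X\}| .
\]
The cardinality of each fiber of $\rho$ is a product of block lengths. So $\est_q(X,B)$ can be computed by testing the grid points for membership in $X$.

\begin{lemma}[Rounding to a Grid]\label{lem:grid}
For every convex set $C$, there are at most $2n|B|/q$ points $x\in B$ such that $C$ contains exactly one of $x$ and $\rho(x)$. Consequently, if membership of an integer point in $X$ is determined by its membership in $\ell$ convex sets, then
\[
\bigl|\est_q(X,B)-|X\cap B|\bigr|\le 2n\ell\,|B|/q .
\]
\end{lemma}

\begin{proof}
We work in the coordinates of the chart. Let $y^{(j)}$ be the point obtained from $y$ by rounding its first $j$ coordinates. If $C$ contains exactly one of $y^{(0)}$ and $y^{(k)}$, then for some $j$ it contains exactly one of $y^{(j-1)}$ and $y^{(j)}$.

Fix $j$ and all coordinates of $y$ other than $y_j$. Then $y^{(j-1)}$ and $y^{(j)}$ lie on a fixed line, which meets $C$ in an interval. At most two blocks of $J_j$ meet both this interval and its complement. The value $y_j$ must lie in such a block and must not be its first element. This leaves at most $2(\lceil|J_j|/q\rceil-1)\le2|J_j|/q$ values. Summing over the other coordinates and over $j$ proves the first claim. The second follows by a union bound.
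\end{proof}

\subsection{Tools}

We need the quantitative Helly theorem of B\'ar\'any, Katchalski and Pach.

\begin{theorem}[\cite{BKP}; see also \cite{Naszodi}]\label{thm:helly}
There is a positive integer $h=h(n)$ such that for $1\le k\le n$ the following holds. Among any finitely many compact convex sets $K_1,\dots,K_s\subseteq\R^k$, $s\ge1$, there are $2k$, not necessarily distinct, whose intersection has volume at most $h\vol(K_1\cap\dots\cap K_s)$.
\end{theorem}

The theorem is usually stated with the hypothesis that any $2k$ of the sets meet in volume at least one. The form above follows by choosing $2k$ sets whose intersection has least volume, and rescaling if that volume is positive.

The next lemma is a simple case of Davenport's estimate \cite{Davenport}.

\begin{lemma}[Integer Points and Volume]\label{lem:volume}
Let $K\subseteq\R^k$ be a compact convex subset of an axis-parallel box with side lengths $w_1,\dots,w_k\ge\omega\ge1$. Then
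\[
|K\cap\Z^k|\ge\vol(K)-k2^{k-1}\,w_1\cdots w_k/\omega .
\]
\end{lemma}

\begin{proof}
Let $\mu_j$ be the measure of $K$ when the first $j$ coordinates carry the counting measure on $\Z$ and the others carry Lebesgue measure. Thus $\mu_0=\vol(K)$ and $\mu_k=|K\cap\Z^k|$. The length of an interval and its number of integers differ by at most one. By Fubini's theorem,
\[
|\mu_j-\mu_{j-1}|\le\prod_{i<j}(w_i+1)\prod_{i>j}w_i\le2^{k-1}w_1\cdots w_k/\omega .
\]
Sum over $j$.
\end{proof}

The last tool is the rounding and basis reduction step of Lenstra's algorithm \cite{Lenstra}. Put $\beta=n!\,(2n)^n2^{n^2}$.

\begin{lemma}[Adapted Lattice Coordinates]\label{lem:coords}
Let $1\le k\le n$, and let $G\subseteq\R^k$ be a nonempty polytope with vertices of size $O_n(L)$, given as the projection of a linear system of size $\tau$. In time $O_n((\tau+L)^{O(1)})$ one can find either
\begin{enumerate}[(a)]
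\item a primitive vector $u\in\Z^k$ with $\width_u(G)=0$, or
\item a basis $u_1,\dots,u_k$ of $\Z^k$ with $\prod_j\width_{u_j}(G)\le\beta\vol(G)$.
\end{enumerate}
The vectors found have size $O_n(L)$.
\end{lemma}

\begin{proof}
Lexicographic linear programming finds a vertex of $G$ that optimizes a given linear function. Start with any vertex $y_0$. For $j=1,\dots,k$, choose a nonzero rational vector $g_j$ of size $O_n(L)$ that is orthogonal to $y_i-y_0$ for $1\le i<j$. Then find a vertex $y_j$ maximizing $|g_j^\top(y-y_0)|$ over $G$. If the maximum is zero, a multiple of $g_j$ gives (a). Otherwise rescale $g_j$ so that $g_j^\top(y_j-y_0)=1$.

Suppose all $k$ steps are completed, and let $\Gamma$ be the matrix with rows $g_j^\top$. The matrix $(g_j^\top(y_i-y_0))_{j,i}$ is triangular with unit diagonal. Hence
\[
\vol(G)\ge\vol(\conv\{y_0,\dots,y_k\})=\frac1{k!\,|\det\Gamma|}.
\]
Moreover $\Gamma(G-y_0)\subseteq[-1,1]^k$, so $\width_u(G)\le2\sqrt k\,\|\Gamma^{-\top}u\|_2$ for every $u$. Applied to the lattice $\Gamma^{-\top}\Z^k$, the LLL algorithm \cite{LLL} yields a basis $u_1,\dots,u_k$ of $\Z^k$ with
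\[
\prod_j\|\Gamma^{-\top}u_j\|_2\le\frac{2^{k(k-1)/4}}{|\det\Gamma|}.
\]
These three inequalities give (b). Since $\Gamma$ has size $O_n(L)$, the last one also gives $\prod_j\|u_j\|_2\le2^{O_n(L)}$. Each factor is at least one, so each $u_j$ has size $O_n(L)$.
\end{proof}

\section{Hard Cases}\label{sec:hard}

\subsection{Limits of Membership Information}

Three examples mark the limits of the model. They concern deterministic algorithms, and in each of them $r$ is exponential in the input size.

\begin{example}[The Index Is Needed]
Let $P=[0,r]$, $C_1=(-\infty,v)$ and $C_2=(v,\infty)$ for a hidden integer $v\in P$. Suppose an oracle only says whether $x\in S$. Then $r+1$ queries are needed to tell these instances from the one with $C_1=C_2=\R$.
\end{example}

\begin{example}[No Optimization over a Removed Set]\label{ex:sep}
Let $r$ be prime and $P=[0,r]^2$. For $0<j<r$, the segment from $(0,0)$ to $(r,j)$ contains no integer points except its ends. It takes $r-1$ index queries to tell these segments from $\{(0,0)\}$. So we cannot efficiently maximize a linear function over $C_1\cap\Z^2$, even if one point of $C_1$ is known.
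\end{example}

\begin{example}[No Exact Counting]\label{ex:count}
Let $P=[0,r]\times[0,r^2]$ and $C_1=\conv\{(j,j^2):j=0,\dots,r\}$. Deleting a single vertex from $C_1$ leaves a convex set and raises $|S|$ by one. Thus computing $|S|$ takes at least $r+1$ queries. Since $|S|=O(r^3)$, counting with relative error $\eps$ can require $\Omega(\eps^{-1/3})$ queries.
\end{example}

\subsection{Integer Hulls with Many Vertices}

Call a nonempty finite set $X\subseteq\Z^k$ \emph{$\ell$-carved} if every point of $X$ is a vertex of $\conv(X)$ and $X$ is what remains of $\Z^k$ after removing at most $\ell$ convex sets.

We raise the dimension one step at a time. Using $O(kr)$ inequalities, we build a polyhedron whose integer hull has $r^{\lfloor k/2\rfloor}$ large, pairwise disjoint facets, and we put a copy of the previous set on each of them. Because the facets are disjoint faces, all copies can share their removed sets.

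\begin{lemma}[Lifting]\label{lem:lift}
Let $k\ge2$, $r\ge1$ and $D\ge3$ be integers. Let $X\subseteq\Z^{k-1}$ be $\ell$-carved and contained in
\[
\Sigma=\Bigl\{y\in\R^{k-1}:y\ge0,\ \sum_jy_j\le D-1\Bigr\}.
\]
Then there is an $(\ell+kr+1)$-carved set $X'\subseteq\Z^k$ with $|X'|=r^{\lfloor k/2\rfloor}|X|$ whose coordinates are at most $21kr^2D^2$ in absolute value.
\end{lemma}

\begin{proof}
\textbf{A polygon with $r$ corners.} Put $E=6D^2$. For $t\in[r]$ define affine functions of $(x,z)\in\R^2$ by
\[
\xi_t=x-tE,\qquad s_t=z-2tx+t^2E,\qquad s_t'=(D-1)s_t+\xi_t .
\]
The map $(x,z)\mapsto(s_t,s'_t)$ is an affine bijection of $\R^2$ that maps $\Z^2$ onto $\Z^2$. On integer points,
\begin{equation}\label{eq:cong}
s_t+s'_t=Ds_t+x-tE\equiv x\pmod D .
\end{equation}
Let
\[
\Pi=\{s_t\ge0,\ s_t'\ge0\text{ for all }t\in[r]\},\qquad
\Delta_t=\{s_t\ge0,\ s'_t\ge0,\ s_t+s_t'\le D-1\}.
\]
On $\Delta_t$ we have $|\xi_t|=|s_t'-(D-1)s_t|\le D^2$. Hence, for $e\ne0$ with $t+e\in[r]$, every point of $\Delta_t$ satisfies
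\begin{align*}
s_{t+e}&=s_t-2e\xi_t+e^2E\ge4|e|D^2,\\
s'_{t+e}&=(D-1)s_{t+e}+\xi_t-eE\ge8|e|D^2-D^2-6|e|D^2>0 .
\end{align*}
So the triangles $\Delta_t$ lie in $\Pi$, and they are pairwise disjoint because $4D^2>D-1$.

\textbf{Disjoint faces.} Let $d=\lfloor k/2\rfloor$. Name the coordinates of $\R^k$ as $x_1,z_1,\dots,x_d,z_d$, with one more coordinate $x_0$ if $k$ is odd. Let $\Pi_k$ be defined by $(x_j,z_j)\in\Pi$ for $j\in[d]$, and by $x_0\ge0$ if $k$ is odd. It has at most $kr+1$ inequalities. Let $\Lambda$ consist of the points of $\Z^k$ with $\sum_jx_j\equiv-1\pmod D$, where the sum includes $x_0$ if present. We first work with $\Lambda$ in place of $\Z^k$.

For $\mathbf t\in[r]^d$, let $\eta_{\mathbf t}\colon\R^k\to\R^k$ list the values $s_{t_j}(x_j,z_j)$ and $s'_{t_j}(x_j,z_j)$ for $j\in[d]$, followed by $x_0$ if present. This affine bijection maps $\Z^k$ onto $\Z^k$. Let $\sigma_{\mathbf t}$ be the sum of its components. By \eqref{eq:cong}, an integer point lies in $\Lambda$ if and only if $\sigma_{\mathbf t}\equiv-1\pmod D$. Since $\sigma_{\mathbf t}\ge0$ on $\Pi_k$, it follows that
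\[
\Pi_k\cap\Lambda\subseteq W:=\{v\in\Pi_k:\sigma_{\mathbf t}(v)\ge D-1\text{ for all }\mathbf t\in[r]^d\}.
\]
Consider the simplex
\[
F_{\mathbf t}=\{v:\eta_{\mathbf t}(v)\ge0,\ \sigma_{\mathbf t}(v)=D-1\}.
\]
Its points satisfy $(x_j,z_j)\in\Delta_{t_j}$ for all $j\in[d]$. Thus these simplices are pairwise disjoint and lie in $\Pi_k$. The vertices of $F_{\mathbf t}$ are integral with $\sigma_{\mathbf t}=D-1$, so they lie in $\Pi_k\cap\Lambda$, and hence $F_{\mathbf t}\subseteq W$. Therefore $F_{\mathbf t}=W\cap\{\sigma_{\mathbf t}=D-1\}$ is a face of $W$. Dropping the last component of $\eta_{\mathbf t}$ gives an affine bijection $\pi_{\mathbf t}\colon F_{\mathbf t}\to\Sigma$ that maps $F_{\mathbf t}\cap\Lambda$ onto $\Sigma\cap\Z^{k-1}$.

\textbf{Merging the removed sets.} Write $X=\Z^{k-1}\setminus(C_1\cup\dots\cup C_\ell)$ with $C_i$ convex. Here $\ell\ge1$, since $X$ is finite. Define
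\[
X'=\bigcup_{\mathbf t}\pi_{\mathbf t}^{-1}(X),\qquad
C_i'=\Bigl(W\setminus\bigcup_{\mathbf t}F_{\mathbf t}\Bigr)\cup\bigcup_{\mathbf t}\pi_{\mathbf t}^{-1}(C_i\cap\Sigma).
\]
We claim that $C'_i$ is convex. A point $v$ strictly between two points of $C_i'$ lies in $W$. If $v$ is in no $F_{\mathbf t}$, then $v\in C_i'$. If $v\in F_{\mathbf t}$, then both endpoints lie in the face $F_{\mathbf t}$. By disjointness they lie in the convex set $\pi_{\mathbf t}^{-1}(C_i\cap\Sigma)$, and so does $v$.

Remove from $\Lambda$ the sets $C_i'$ and the open halfspaces complementary to the inequalities of $\Pi_k$. Exactly $X'$ remains, and $|X'|=r^d|X|$. Each point of $\pi_{\mathbf t}^{-1}(X)$ is a vertex of $\conv(X'\cap F_{\mathbf t})$, which is a face of $\conv(X')$. So all points of $X'$ are vertices of $\conv(X')$.

Finally, replacing $x_1$ by $(1+\sum_jx_j)/D$ is an affine bijection of $\R^k$ that maps $\Lambda$ onto $\Z^k$. On $\Delta_t$ we have $|x|\le7rD^2$ and $|z|=|s_t+2tx-t^2E|\le21r^2D^2$, and on $F_{\mathbf t}$ we have $0\le x_0<D$. The coordinate bound follows.
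\end{proof}

\begin{theorem}[A Quadratic Exponent Is Necessary]\label{thm:lower}
Let $n\ge2$, $m\ge4n^2$ and
\[
\kappa=\lfloor m/(2n^2)\rfloor^{\lfloor n^2/4\rfloor}.
\]
There is $L=O_n(\log m)$ such that the following hold for instances with $P=[-2^L,2^L]^n$ and $m$ removed sets.
\begin{enumerate}[(a)]
\item For some instance, $\conv(S)$ has $\kappa$ vertices.
\item Any algorithm that decides whether $S=\emptyset$ with error probability at most $1/3$ makes, on some instance, at least $\kappa/3$ oracle calls in expectation. This holds for Oracle~\ref{or:index} and for Oracle~\ref{or:sep}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\lfloor m/(2n^2)\rfloor\ge2$. Start from the $2$-carved set $\{0\}\subseteq\Z$ with $D=3$, and apply Lemma~\ref{lem:lift} for $k=2,\dots,n$. After step $k$, an integer translation puts the set in the simplex needed for the next step, with $D$ replaced by $42k^2r^2D^2+1$. Since $\sum_{k=2}^n\lfloor k/2\rfloor=\lfloor n^2/4\rfloor$, we obtain a carved set $X\subseteq\Z^n$ with $|X|=\kappa$. Its coordinates have $O_n(\log m)$ bits, so we can choose $L$ with $X\subseteq P$. The number of sets used is at most
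\[
2+\sum_{k=2}^n(kr+1)\le2n^2r-1\le m-1 .
\]
Padding with empty sets proves (a).

For (b), let $Y_1,\dots,Y_{m-1}$ list the nonempty sets among the $C_i\cap P\cap\Z^n$, with repetitions if necessary. (There is one, because $P\cap\Z^n\neq X$.) Put $Y_m=\conv(X)\cap\Z^n$. Let $Y$ be any of these sets, or $Y_m\setminus\{v\}$ for some $v\in X$. Then $Y\neq\emptyset$ and $\conv(Y)\cap\Z^n=Y$. By \eqref{eq:gap} there is a common $\delta=2^{-O_n(L)}$ such that each open set
\[
\widehat Y=\conv(Y)+(-\delta,\delta)^n
\]
has exactly $Y$ as its integer points. These sets are interiors of full-dimensional polytopes whose inequalities have size $O_n(L)$.

Removing $\widehat Y_1,\dots,\widehat Y_m$ from $P$ gives an infeasible instance. Fix valid oracle answers for it. For $v\in X$, replacing $Y_m$ by $Y_m\setminus\{v\}$ gives an instance with $S=\{v\}$. The last removed set has shrunk and has lost no integer point other than $v$. So all the fixed answers, including the separating hyperplanes, remain valid at every integer point other than $v$.

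The algorithm therefore behaves identically on the two instances until it queries $v$. Its probabilities of answering ``infeasible'' differ by at least $1/3$. Hence on the infeasible instance it queries $v$ with probability at least $1/3$. Summing over $v\in X$ proves (b).
\end{proof}

\section{Polytope Minus Known Polytopes}\label{sec:known}

In this section we are given sets $V_1,\dots,V_m\subseteq P\cap\Z^n$ with $\nu$ points in total, and we put
\begin{equation}\label{eq:U}
Q_i=\conv(V_i),\qquad U=\bigl(P\setminus(Q_1\cup\dots\cup Q_m)\bigr)\cap\Z^n .
\end{equation}
We will cover $U$ by a number of boxes that does not depend on $\nu$. This is essential, because in Section~\ref{sec:hidden} the number of boxes determines how large $\nu$ becomes.

\subsection{Reflected Sublevel Sets}

Let $\mathcal F$ consist of the functions $x\mapsto\dist_\infty(x,Q_i)$ for the nonempty $Q_i$, together with $x\mapsto b_j+1-a_j^\top x$ for the inequalities $a_j^\top x\le b_j$ of $P$. These are at most $M$ convex functions, and
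\[
U=\{x\in\Z^n:f(x)>0\text{ for all }f\in\mathcal F\}.
\]
By \eqref{eq:gap} and $U\subseteq\Omega$, there is an integer $\lambda=O_n(L)$, depending only on $n$ and $L$, such that $2^{-\lambda}\le f(v)\le2^\lambda$ for all $v\in U$ and $f\in\mathcal F$. Let $\mathcal G$ be the family of sets
\[
G(f,e)=\{x\in\Omega:f(x)\le2^e\},\qquad f\in\mathcal F,\quad e\in\{-\lambda,\dots,\lambda\}.
\]
It has at most $g:=M(2\lambda+1)=O_n(ML)$ members. Each member is the intersection of $\Omega$ with a halfspace or with $Q_i+[-2^e,2^e]^n$. So it can be described by inequalities of size $O_n(L)$. Writing the points of $Q_i$ as convex combinations of $V_i$, we also see that it is the projection of an explicit linear system of size $O_n((\nu+L)^{O(1)})$.

\begin{lemma}[Reflection]\label{lem:reflect}
For $v\in U$ let
\[
G_v=\bigcap_{f\in\mathcal F}G\bigl(f,\lceil\log_2f(v)\rceil\bigr).
\]
Then $v\in G_v$, and $2v-x\in U$ for every $x\in G_v\cap\Z^n$.
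\end{lemma}

\begin{proof}
The first claim is clear. For $x\in G_v$ and $f\in\mathcal F$ we have $f(x)<2f(v)$. Convexity gives $f(2v-x)\ge2f(v)-f(x)>0$.
\end{proof}

\subsection{Dense Box Covers}

We cannot try all choices of levels that might define $G_v$, since their number is exponential in $M$. By Theorem~\ref{thm:helly}, however, $2n$ of the defining sets determine the volume of $G_v$ up to a constant factor. This controls the number of integer points unless the intersection is flat, and in that case we pass to hyperplanes. Define
\[
\omega=n2^n\beta h,\qquad \gamma=\frac1{6\cdot4^n\beta h},\qquad N=\omega^ng^{n^2+n}=O_n\bigl((ML)^{n^2+n}\bigr).
\]
The numbers $\omega$ and $\gamma$ depend only on $n$.

\begin{theorem}[Dense Box Cover]\label{thm:cover}
In time $O_n\bigl((ML)^{O(n^2)}(\nu+1)^{O(1)}\bigr)$ one can compute at most $N$ lattice boxes, each of size $O_n(L)$, such that their union contains $U$ and each box $B$ satisfies $|B\cap U|\ge\gamma|B|$.
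\end{theorem}

\begin{proof}
\textbf{Construction.} We describe a recursive procedure whose argument is a chart $\varphi$ of dimension $k$. The first call uses the identity map of $\R^n$.

If $k=0$, output the single point of the chart as a box. Otherwise, go through all $2k$-tuples of members of $\mathcal G$. For each tuple, let $G\subseteq\R^k$ be the preimage under $\varphi$ of their intersection. Skip the tuple if $G=\emptyset$. If $G\ne\emptyset$, apply Lemma~\ref{lem:coords} and distinguish two cases.
\begin{enumerate}[1.]
\item \emph{Some returned vector $u$ has $\width_u(G)<\omega$.} At most $\omega$ hyperplanes $\{y:u^\top y=\delta\}$ with $\delta\in\Z$ meet $G$. Since $u$ is primitive, the extended Euclidean algorithm parametrizes the integer points of each by $\Z^{k-1}$. Compose each parametrization with $\varphi$, and call the procedure on the resulting charts.
\item \emph{A basis is returned, and $w_j:=\width_{u_j}(G)\ge\omega$ for all $j$.} With $\alpha_j=\min_{y\in G}u_j^\top y$, output
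\[
B=\varphi\bigl(\{y\in\Z^k:\alpha_j-w_j\le u_j^\top y\le\alpha_j+2w_j\text{ for all }j\in[k]\}\bigr).
\]
This is a lattice box, because $y\mapsto(u_j^\top y)_j$ is unimodular.
\end{enumerate}

\textbf{Size.} A call in dimension $k\geq1$ examines at most $g^{2k}$ tuples, and each tuple yields at most one box or at most $\omega$ calls. Hence at most $\prod_{k=1}^n\omega g^{2k}=N$ boxes are output, and at most $nN$ tuples are examined.

If $\varphi$ has size $O_n(L)$, then so have the vertices of $G$, the vectors from Lemma~\ref{lem:coords}, and the new charts and boxes. The recursion has depth at most $n$, so all these sizes remain $O_n(L)$. Each tuple therefore costs $O_n((\nu+L)^{O(1)})$ time.

\textbf{Density.} We show by induction on $k$ that, for each $v\in U\cap\varphi(\R^k)$, the call on $\varphi$ or one of its descendants outputs a box $B$ with
\begin{equation}\label{eq:dense}
v\in B\qquad\text{and}\qquad|B\cap U|\ge3\gamma|B| .
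\end{equation}
For $k=0$ this is clear. For $k\ge1$, put $K=\varphi^{-1}(G_v)$ and $\bar y=\varphi^{-1}(v)\in K\cap\Z^k$. Apply Theorem~\ref{thm:helly} to the preimages of the sets defining $G_v$. It shows that one of the examined sets $G$ satisfies
\[
K\subseteq G\qquad\text{and}\qquad\vol(G)\le h\vol(K).
\]
If this $G$ falls under Case 1, then $\bar y$ lies on one of the hyperplanes, and the induction hypothesis applies.

Suppose it falls under Case 2, and put $w=w_1\cdots w_k$. Then $w\le\beta\vol(G)\le\beta h\vol(K)$. Lemma~\ref{lem:volume}, applied in the unimodular coordinates $u_j^\top y$, gives
\[
|K\cap\Z^k|\ge\frac w{\beta h}-\frac{k2^{k-1}w}\omega\ge\frac w{2\beta h}.
\]
Let $y\in K\cap\Z^k$. Both $u_j^\top y$ and $u_j^\top\bar y$ lie in $[\alpha_j,\alpha_j+w_j]$, so the point $\varphi(2\bar y-y)=2v-\varphi(y)$ lies in $B$. It also lies in $U$ by Lemma~\ref{lem:reflect}. These points are distinct for distinct $y$, and $v$ is one of them. Since $|B|\le\prod_j(3w_j+1)\le4^nw$, we obtain \eqref{eq:dense}.

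\textbf{Discarding sparse boxes.} Membership of an integer point in $U$ is determined by the $m+1$ convex sets $P,Q_1,\dots,Q_m$, and it can be tested by linear programming. Take $q=\lceil2n(m+1)/\gamma\rceil$. By Lemma~\ref{lem:grid}, $\est_q(U,B)$ is within $\gamma|B|$ of $|B\cap U|$. Keep exactly the boxes with $\est_q(U,B)\ge2\gamma|B|$. Every box satisfying \eqref{eq:dense} is kept, and every kept box has $|B\cap U|\ge\gamma|B|$. This step takes at most $Nq^n$ membership tests.
\end{proof}

Because $N$ is independent of $\nu$, the theorem also gives information about arbitrary convex sets.

\begin{corollary}[Number of Vertices]\label{cor:vertices}
For any convex sets $C_1,\dots,C_m$, the polytope $\conv(S)$ has $O_n((ML)^{n^2+n})$ vertices.
\end{corollary}

\begin{proof}
Let $X$ be the vertex set. Apply Theorem~\ref{thm:cover} to the $m+1$ sets $V_i=C_i\cap P\cap\Z^n$ for $i\in[m]$ and $V_{m+1}=S\setminus X$. Then $U=X$, so $X$ is covered by $O_n((ML)^{n^2+n})$ boxes with $|B\cap X|\ge\gamma|B|$. A line contains at most two points of $X$, so $|B\cap X|\le2|B|/|J_j|$ for each side $J_j$ of $B$. It follows that $|J_j|\le2/\gamma$ for all $j$, and hence $|B|\le(2/\gamma)^n$.
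\end{proof}

\section{Covering the Feasible Integers via Index Queries}\label{sec:hidden}

We return to hidden sets. Let $V_i$ consist of the points for which Oracle~\ref{or:index} has so far returned the index $i$, and define $Q_i$ and $U$ by \eqref{eq:U}. Convexity gives $Q_i\subseteq C_i$. Thus $S\subseteq U$ at all times, and $U$ can only shrink.

A \emph{round with parameter $q$} computes the boxes of Theorem~\ref{thm:cover} for the current set $U$, and then queries all points of their $q$-grids that lie in $P$. We write $Q_i'$ and $U'$ for the sets after the round.

\begin{lemma}[Effect of a Round]\label{lem:round}
Every box $B$ used in the round satisfies
\[
|B\cap(U'\setminus S)|\le2n(2m+1)\,|B|/q .
\]
\end{lemma}

\begin{proof}
Let $x\in B\cap(U'\setminus S)$. Then $x\in P$ and $x\in C_j$ for some $j$, while $x$ lies in no $Q_i'$. There are three possibilities for $\rho(x)$.
\begin{itemize}
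\item If $\rho(x)\notin P$, then $P$ contains $x$ but not $\rho(x)$.
\item If $\rho(x)\in S$, then $C_j$ contains $x$ but not $\rho(x)$.
\item Otherwise the oracle returned some index $i$ at $\rho(x)$, and $Q_i'$ contains $\rho(x)$ but not $x$.
\end{itemize}
Now apply Lemma~\ref{lem:grid} to each of the $2m+1$ convex sets $P,C_1,\dots,C_m,Q'_1,\dots,Q_m'$.
\end{proof}

\begin{theorem}[Cover from Index Queries]\label{thm:learn}
There is a deterministic algorithm that makes $O_n((ML)^{2n^2+3n})$ calls to Oracle~\ref{or:index}, runs in time $O_n((ML)^{O(n^2)})$, and computes lattice boxes $B_1,\dots,B_t$ of size $O_n(L)$ with $t\le N$ and
\begin{equation}\label{eq:final}
S\subseteq B_1\cup\dots\cup B_t,\qquad\sum_{s=1}^t|B_s|\le\frac{4N^2}\gamma\,|S| .
\end{equation}
In particular, $t=0$ if and only if $S=\emptyset$.
\end{theorem}

\begin{proof}
Start with all $V_i$ empty. Perform $T=2Nn(L+2)$ rounds with parameter $q=\lceil8n(2m+1)/\gamma\rceil$. Then output the boxes of Theorem~\ref{thm:cover} for the final set $U$.

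\textbf{Progress.} Suppose that $|U|>4N|S|$ at the start of a round. At most $N$ boxes cover the nonempty set $U$, so one of them satisfies
\[
|B\cap U|\ge|U|/N>4|S| .
\]
By Lemma~\ref{lem:round} and the density of $U$ in $B$,
\[
|B\cap U'|\le|S|+\frac\gamma4|B|\le\frac14|B\cap U|+\frac14|B\cap U| .
\]
So the round removes at least half of $B\cap U$, and $|U'|\le(1-\frac1{2N})|U|$.

\textbf{The final set.} We claim that $|U|\le4N|S|$ after the last round. If not, then $|U|>4N|S|$ held at the start of every round. Initially $|U|\le2^{n(L+2)}$, so at the end
\[
|U|\le2^{n(L+2)}\exp(-T/(2N))<1 .
\]
Then $U=\emptyset$, which contradicts $|U|>4N|S|$.

The output boxes cover $U\supseteq S$. There are at most $N$ of them, and each has at most $|U|/\gamma\le4N|S|/\gamma$ points. This proves \eqref{eq:final}.

\textbf{Complexity.} The number of queries is at most
\[
TNq^n=O_n(N^2LM^n)=O_n((ML)^{2n^2+3n}).
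\]
This number also bounds $\nu$. Hence each of the $T+1$ applications of Theorem~\ref{thm:cover} takes time $O_n((ML)^{O(n^2)})$.
\end{proof}

\begin{remark}[Polyhedral Replacement]
The integer hull of $C_i\cap P$ can have exponentially many vertices, which is why \cite{HG} does not replace the removed sets by polytopes. An approximate replacement is always possible. Run one more round with $q=\lceil8n(2m+1)N^2/(\gamma\eps)\rceil$ on the boxes $B_s$, which cover the final set $U$. Lemma~\ref{lem:round} and \eqref{eq:final} give $|U'|\le(1+\eps)|S|$. The polytopes $Q_i'\subseteq C_i$ have a number of vertices polynomial in $M$, $L$ and $1/\eps$. If $S=\emptyset$, they cover $P\cap\Z^n$, and so their vertices certify infeasibility.
\end{remark}

\section{Complexity of Reverse Convex Integer Programming}\label{sec:main}

All our algorithms are now derived from the cover \eqref{eq:final}.

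\begin{theorem}[Hull, Sampling and Counting in Fixed Dimension]\label{thm:main}
Let $P\subseteq\R^n$ be a rational polytope, and let $C_1,\dots,C_m$ be arbitrary convex sets that are accessible only through Oracle~\ref{or:index}. Let $S$ be as in \eqref{eq:S}.
\begin{enumerate}[(i)]
\item A deterministic algorithm decides whether $S=\emptyset$ and lists all vertices of $\conv(S)$ in time $O_n((ML)^{O(n^2)})$.
\item If $S\ne\emptyset$, a randomized algorithm outputs an exactly uniform point of $S$ in expected time $O_n((ML)^{O(n^2)})$.
\item Given a positive integer $1/\eps$, a deterministic algorithm computes an integer $Z$ with
\[
(1-\eps)|S|\le Z\le(1+\eps)|S|
\]
in time $O_n((ML)^{O(n^3)}\eps^{-O(n)})$.
\end{enumerate}
The exponent in (i) cannot be replaced by $o(n^2)$, even for deciding feasibility with randomization and Oracle~\ref{or:sep}.
\end{theorem}

\begin{proof}
\textbf{(i)} Theorem~\ref{thm:learn} decides feasibility. Suppose $S\ne\emptyset$, and let $c\in\Z^n$ have size $O_n(L)$. By bisection we can find the point of $S$ that lexicographically maximizes $(c^\top x,x_1,\dots,x_n)$. This takes $O_n(L)$ feasibility tests, in each of which $P$ has at most $n+1$ additional inequalities of size $O_n(L)$. The point found is a vertex of $\conv(S)$.

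We maintain a set $Y$ of vertices, starting with the one found for $c=0$. Add $\conv(Y)$ as an $(m+1)$-st removed set. An index oracle for this instance first tests membership in $\conv(Y)$ by linear programming and, if the test fails, calls the original oracle. If the new instance is infeasible, then $\conv(S)=\conv(Y)$ and we stop.

Otherwise, bisection on the new instance finds a point $\bar x\in S\setminus\conv(Y)$. The system
\[
c^\top(\bar x-y)\ge1\qquad(y\in Y)
\]
is feasible and has $n$ unknowns. Linear programming gives a solution of size $O_n(L)$, which we scale to be integral. Lexicographic maximization over $S$ with this $c$ returns a vertex $v$ with $c^\top v\ge c^\top\bar x>c^\top y$ for all $y\in Y$. So $v$ is new, and we add it to $Y$ and repeat.

By Corollary~\ref{cor:vertices} there are $O_n((ML)^{n^2+n})$ iterations. Every feasibility test has parameters $M+O(n)$ and $O_n(L)$, so the time bound follows.

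\textbf{(ii)} We apply the method of Karp and Luby \cite{KL} to the boxes of Theorem~\ref{thm:learn}. Let $\mu=\sum_s|B_s|$. Draw one of the $\mu$ pairs $(s,x)$ with $x\in B_s$ uniformly at random. This takes $O(\log(2\mu))$ fair bits in expectation. Accept $x$ if $x\in S$ and $x\notin B_1\cup\dots\cup B_{s-1}$, and otherwise draw again. In each trial, every point of $S$ is accepted with probability exactly $1/\mu$. So the output is uniform, and by \eqref{eq:final} the expected number of trials is $\mu/|S|\le4N^2/\gamma$.

\textbf{(iii)} With the same boxes, put $S_s=S\setminus(B_1\cup\dots\cup B_{s-1})$, so that $|S|=\sum_s|S_s\cap B_s|$. Membership of an integer point in $S_s$ can be tested with at most one oracle call. It is determined by at most $m+N$ convex sets, namely $P$, the $C_i$, and the $\conv(B_j)$ with $j<s$. Let
\[
q=\Bigl\lceil\frac{8n(m+N)N^2}{\gamma\eps}\Bigr\rceil,\qquad Z=\sum_{s=1}^t\est_q(S_s,B_s).
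\]
Lemma~\ref{lem:grid} and \eqref{eq:final} give
\[
\bigl|Z-|S|\bigr|\le\frac{2n(m+N)}q\sum_s|B_s|\le\eps|S| .
\]
Computing $Z$ takes at most $Nq^n=O_n((ML)^{O(n^3)}\eps^{-n})$ membership tests.

The last assertion follows from Theorem~\ref{thm:lower}, whose instances have $ML=O_n(m\log m)$.
\end{proof}

By Example~\ref{ex:count}, part (iii) can be made neither exact nor polynomial in $\log(1/\eps)$. A quasiconvex function on $\R^n$ attains its maximum over $S$ at a vertex of $\conv(S)$, so part (i) also maximizes any such function whose values can be compared. We record two further special cases.

\begin{corollary}
For fixed $n$, the three tasks of Theorem~\ref{thm:main} can be carried out in polynomial time (expected for sampling, and polynomial also in $1/\eps$ for counting) in the following settings.
\begin{enumerate}[(a)]
\item $S=\{x\in P\cap\Z^n:f_i(x)\ge0\text{ for }i\in[m]\}$, where the $f_i$ are quasiconvex functions whose signs at integer points are computable in polynomial time. Any of the inequalities may be strict. This includes a polytope minus any number of rational ellipsoids.
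\item $S$ is the set of integer points of $P$ that satisfy $m$ hidden linear inequalities with arbitrary real coefficients, and an oracle names a violated inequality if there is one.
\end{enumerate}
\end{corollary}

\begin{proof}
In both settings, the points that violate the $i$-th constraint form a convex set $C_i$, and Oracle~\ref{or:index} is available.
\end{proof}

Part (b) is an integer counterpart of the fixed-dimensional algorithm in \cite{BCZ}.

\section{Conclusions and future work}

In fixed dimension, the index of one violated constraint is enough information to compute the integer hull of a reverse convex set, to sample its integer points, and to count them approximately. For feasibility and for the hull, the best possible exponent is $\Theta(n^2)$.

Some quantitative questions remain open. For the number of vertices, the exponent of $m$ lies between $\lfloor n^2/4\rfloor$ and $n^2+n$, and we do not know its leading constant. Our lower bound uses many sets and short numbers, so it leaves room for an upper bound of the form $M^{O(n^2)}L^{O(n)}$. We also do not know whether deterministic counting needs the exponent $O(n^3)$. Finally, finitely many index queries cannot in general decide exact feasibility when some variables are continuous, so a mixed-integer version would have to allow a tolerance.

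\end{document}
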